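# Arborescences of Optimal Cost with Polylogarithmic Violation of Weighted Degree Constraints

Claude

*Autonomous unpublished manuscript*

**Key-words:** Directed network design; Arborescences; Intersecting supermodular requirements; Weighted degree constraints; Bicriteria approximation algorithms.

## Abstract

Given a directed graph $G=(V,E)$ with edge-costs, edge-weights, and bounds $b(v)$ on the weighted outdegrees, we seek a cheapest spanning arborescence that obeys the bounds. For undirected spanning trees, a small violation of the bounds suffices to achieve the optimal cost. The iterative rounding algorithms for directed graphs lose a factor of at least 2 in the cost, and a solution that matches the value of their LP-relaxation may need a violation linear in $|V|$.

Let $n=|V|+|E|$. We give a deterministic polynomial time algorithm that, on a feasible instance, computes an arborescence of cost $\le\mathsf{opt}$ with weighted degrees $O(\log^3 n)\cdot b(v)$. For arbitrary intersecting supermodular connectivity requirements we obtain the same guarantee in quasi-polynomial time. We also show that at optimal cost, even for arborescences and unit weights, any constant violation is NP-hard to achieve, and a violation of $\Omega(\log n/\log\log n)$ is necessary unless NP has quasi-polynomial time algorithms.

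## 1 Introduction

### 1.1 Problem definition

In degree constrained network design it is usually NP-complete to decide whether a feasible solution exists, so the degree bounds have to be relaxed. When the problem without degree bounds is polynomially solvable, one may hope that nothing else has to be relaxed. This is so for undirected spanning trees [11, 20]. We study the question for directed graphs.

For an edge set $F$, let $\delta_F(S)$ and $\delta^{in}_F(S)$ be the sets of edges of $F$ that leave and enter $S\subseteq V$. Given a non-negative integer set-function $f$ on $V$, we call $F$ *$f$-connected* if $|\delta^{in}_F(S)|\ge f(S)$ for all $S$. The function $f$ is *intersecting supermodular* if $f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)$ whenever $X\cap Y\neq\emptyset$. It is given by an evaluation oracle. The following problem was studied by Nutov [17].

> **Directed Weighted Degree Constrained Network (DWDCN)**
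>
> *Instance:* A directed graph $G=(V,E)$, a set-function $f$, and non-negative rational costs $c_e$, weights $w_e$, and bounds $\{b(v):v\in B\subseteq V\}$.
>
> *Objective:* Minimize $c(F)$ over the $f$-connected sets $F\subseteq E$ with $w(\delta_F(v))\le b(v)$ for all $v\in B$.

The basic special case is **Weighted Degree Constrained Arborescence**. Here a root $r$ is given, $f(S)=1$ for $\emptyset\ne S\subseteq V\setminus\{r\}$, and $f(S)=0$ otherwise.

Let $\mathsf{opt}$ be the optimal value. On a feasible instance, an *$(\alpha,\beta\cdot b(v))$-approximation algorithm* returns an $f$-connected set $F$ with $c(F)\le\alpha\cdot\mathsf{opt}$ and $w(\delta_F(v))\le\beta\cdot b(v)$ for all $v\in B$. Throughout, $n=|V|+|E|$, and $\log$ is to base 2.

### 1.2 Our results

Our main result is the following.

**Theorem 1.1** *Weighted Degree Constrained Arborescence admits a deterministic polynomial time $(1,O(\log^3 n)\cdot b(v))$-approximation algorithm.*

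The violation does not depend on the magnitudes of the costs or the weights. We know of no earlier algorithm that achieves cost $\le \mathsf{opt}$ with a non-trivial degree guarantee for this problem, even for unit weights.

The theorem cannot be proved by comparing the cost with the value $\tau^*$ of the cut LP-relaxation used in [3, 14, 17]. To see this, take a path $r,u_1,\ldots,u_k,h$ in which the edges entering the nodes $u_i$ cost 1 and the last edge costs 0. Add an edge $rh$ of cost $k-1$ and edges $hu_i$ of cost 0. Use unit weights, $B=\{h\}$, and $b(h)=1$. Taking the path with coefficient $1-1/k$ and the other edges with coefficient $1/k$ shows that $\tau^*<k$. But the only arborescence of cost less than $k$ has degree $k$ at $h$.

For general requirements we get the same guarantee with a larger running time.

**Theorem 1.2** *DWDCN with intersecting supermodular $f$ admits a deterministic $(1,O(\log^3 n)\cdot b(v))$-approximation algorithm whose running time is $n^{O(\log n)}$ times a polynomial in the input length.*

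In contrast to the undirected case, the violation has to grow with $n$.

**Theorem 1.3** *Consider Weighted Degree Constrained Arborescence with unit weights. Unless P=NP, it has no polynomial time $(1,\beta\cdot b(v))$-approximation algorithm for any constant $\beta$. Moreover, there is a constant $\varepsilon>0$ such that it has no quasi-polynomial time $(1,\frac{\varepsilon\log n}{\log\log n}\cdot b(v))$-approximation algorithm, unless NP has quasi-polynomial time algorithms.*

| problem | cost ratio | weighted degree | time | reference |
|---|---|---|---|---|
| undirected spanning tree | 1 | $4b(v)$ | polynomial | [10] |
| arborescence | 2 | $5b(v)$ | polynomial | [17] |
| arborescence | **1** | $O(\log^3 n)\cdot b(v)$ | polynomial | Theorem 1.1 |
| intersecting supermodular $f$ | 2 | $7b(v)$ | polynomial | [17] |
| intersecting supermodular $f$ | **1** | $O(\log^3 n)\cdot b(v)$ | quasi-polynomial | Theorem 1.2 |

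Table 1: Guarantees for weighted degree constraints.

We leave open the right power of the logarithm, and whether Theorem 1.2 holds in polynomial time.

### 1.3 Previous and related work

For undirected spanning trees with unit weights, Goemans [11] achieved cost $\le\mathsf{opt}$ with degrees $b(v)+2$, and Singh and Lau [20] with degrees $b(v)+1$. Fukunaga and Nagamochi [10] treated weighted degrees. For bases of a single matroid under packing constraints, optimal or near-optimal cost is achieved in [4, 7, 16]. Arborescences are common bases of two matroids, and these results do not cover them.

For directed graphs with unit weights, the first constant bicriteria ratios are due to Lau, Naor, Salavatipour, and Singh [14]. Bansal, Khandekar, and Nagarajan [3] obtained cost ratio $1/\varepsilon$ with degrees $\lceil b(v)/(1-\varepsilon)\rceil+4$ for $0<\varepsilon\le1/2$, and proved a matching integrality gap. Their gap instance places a costly path in front of a constrained node, a device that we use in the example above and in Section 7. Nutov [17] gave constant ratios for weighted degrees, and his algorithm supplies our starting solution. For the Steiner version with unit weights, Guo et al. [12] obtain polylogarithmic ratios for both cost and degrees in quasi-polynomial time.

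Our algorithm is a local search with prices on nodes, in the tradition of Könemann and Ravi [13]. An improving step is a path problem with many packing constraints. Polylogarithmic violation for general problems of this kind is known in quasi-polynomial time, by Li, Xu, and Zhang [15] and by Bamas, Li, and Rohwedder [2]. The latter also treat matchings through augmenting paths. The proof of Theorem 1.2 is close in spirit to these works, and uses the recursive greedy method of Chekuri and Pál [6].

Our main technical contribution is a polynomial time improving step for arborescences. Using heavy paths [21], we reduce it to a problem on intervals, which we solve by a rounding procedure that loses nothing in the cost.

## 2 Proof of Theorems 1.1 and 1.2

Assume that the instance is feasible and, by scaling, that the costs are integers. Delete all loops and all edges $vu$ with $v\in B$ and $w_{vu}>b(v)$. In the arborescence problem, also delete the edges entering $r$.

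The *load* of an edge $e=vu$ is $\ell_e=w_e/b(v)$ if $v\in B$ and $w_e>0$, and $\ell_e=0$ otherwise. Thus $0\le\ell_e\le1$. For a set or sequence $F$ of edges, let $\ell_v(F)$ be the total load of its members with tail $v$. The load of $F$ is $\ell(F)=\max_v\ell_v(F)$, and $F$ is *light* if $\ell(F)\le1$.

A *solution* means a spanning arborescence rooted at $r$ in Theorem 1.1, and an $f$-connected edge set in Theorem 1.2. So $\mathsf{opt}$ is the minimum cost of a light solution.

**Definition 2.1** *An $s$-improvement procedure receives a solution $A$ and a rational vector $\pi\in\mathbb{Q}^E$ of arbitrary signs. It either returns a solution $A'$ with $\pi(A')<\pi(A)$ and $\ell(A'\setminus A)\le s$, or fails. It may fail only if $\pi(Y)\ge\pi(A)$ for every light solution $Y$.*

Theorems 1.1 and 1.2 follow from the next three statements.

**Theorem 2.1** *A solution of cost $\le\mathsf{opt}$ and load $O(s\log n)$ can be computed in polynomial time with polynomially many calls to an $s$-improvement procedure, where $s\ge1$.*

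**Theorem 2.2** *Arborescences admit a polynomial time $O(\log^2n)$-improvement procedure.*

**Theorem 2.3** *For intersecting supermodular $f$ there is an $O(\log^2n)$-improvement procedure whose running time is $n^{O(\log n)}$ times a polynomial in the input length.*

## 3 The Algorithm (Proof of Theorem 2.1)

We may assume that $s\ge16$ is an integer. Let $\varphi$ be the continuous convex function with $\varphi(0)=0$ and slope $2^j$ on $[js,(j+1)s]$, for $j=0,1,\ldots$. We read $\varphi(x)/x$ as 1 when $x=0$. Put $\Phi(A)=\sum_v\varphi(\ell_v(A))$ and $M=8n$.

> **Algorithm for an integer target cost $C$**
>
> *Initialization:* Compute a solution $A$ with $\ell(A)\le7$, using the polynomial time $(2,7b(v))$-approximation algorithm of [17, Theorem 1.1].
>
> *While* $c(A)>C$ *do:*
>
> 1. Set $\Delta=c(A)-C$ and $\eta=(M+\Phi(A))/(2n)$. For $v\in V$ set $x_v=\ell_v(A)$ and $j_v=\lfloor x_v/s\rfloor$.
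> 2. For every edge $e$, with tail $v$, set
> $$\pi_e=\begin{cases}Mc_e/\Delta+2^{j_v+1}\ell_e+\eta & e\notin A,\\ Mc_e/\Delta+\ell_e\,\varphi(x_v)/x_v-\eta & e\in A.\end{cases}$$
> 3. Call the improvement procedure on $A,\pi$. If it fails, return "FAIL". Otherwise replace $A$ by its output $A'$.
>
> *EndWhile*
>
> Return $A$.

**Lemma 3.1** *If $C\ge\mathsf{opt}$, then the algorithm does not fail.*

**Proof:** Let $Y$ be an optimal light solution. The cost terms contribute at most $-M$ to $\pi(Y)-\pi(A)$, and the $\eta$ terms contribute at most $n\eta$.

Since $\ell_v(Y\setminus A)\le1$ and $\ell_v(A\setminus Y)\ge x_v-1$, the load terms of $v$ contribute at most
$$2^{j_v+1}-(x_v-1)\varphi(x_v)/x_v\ \le\ 3-\varphi(x_v)/2 .$$
Indeed, if $j_v=0$, the left side is $3-\varphi(x_v)$. If $j_v\ge1$, then $\varphi(x_v)\ge s2^{j_v-1}\ge4\cdot2^{j_v+1}$ and $(x_v-1)/x_v\ge3/4$.

Hence $\pi(Y)-\pi(A)\le-M+n\eta+3n-\Phi(A)/2=-n<0$. □

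**Lemma 3.2** *For any $C\ge 0$, the algorithm performs $O(n\log(2+c(E)))$ iterations. If it returns a solution, this solution has load $O(s\log n)$.*

**Proof:** Consider an iteration that produces $A'$. Let $y=\ell_v(A'\setminus A)\le s$ and $y'=\ell_v(A\setminus A')$. By convexity,
$$\varphi(x_v-y'+y)\le\varphi(x_v-y')+2^{j_v+1}y\le\varphi(x_v)-y'\varphi(x_v)/x_v+2^{j_v+1}y .$$
Put $\Delta'=c(A')-C$. Summing over $v$, and using $\pi(A')<\pi(A)$ and $A'\ne A$, we get
$$M\,\frac{\Delta'-\Delta}{\Delta}+\Phi(A')-\Phi(A)\le-\eta. \tag{1}$$

Suppose that $\Delta'\ge1$. Then (1) gives $\Phi(A')\le(1-\frac1{2n})\Phi(A)+M$. Initially $\Phi(A)\le7n$, so $\Phi(A)\le2nM$ at the start of every iteration. Since $\varphi(x_v)\ge2^{j_v}-1$, the load at these moments is $O(s\log n)$. The last iteration adds at most $s$ to it.

Also, $\ln(\Delta'/\Delta)\le(\Delta'-\Delta)/\Delta$. So by (1), the non-negative quantity $M\ln\Delta+\Phi(A)$ drops by at least $\eta\ge4$ in every iteration except the last. □

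The algorithm succeeds for $C=c(E)$, and we regard $C=-1$ as a failure. Binary search finds a $C$ such that $C$ succeeds and $C-1$ fails. By Lemma 3.1, $C\le\mathsf{opt}$. This proves Theorem 2.1.

## 4 Improving an arborescence (Proof of Theorem 2.2)

Fix an arborescence $A$ and a vector $\pi$, scaled to be integral. For an edge $e$ with head $u$, let $\gamma(e)$ be $\pi_e$ minus the $\pi$-value of the edge of $A$ entering $u$. Then $\gamma$ vanishes on $A$, and $\gamma(Y)=\pi(Y)-\pi(A)$ for every arborescence $Y$. In this section and the next, "cost" refers to $\gamma$.

Let $A_u$ be the set of descendants of $u$ in $A$, including $u$. If $x\in A_u$, we write $x\preceq u$ and say that $x$ is *below* $u$. Two nodes with a common descendant are comparable.

### 4.1 Rays

**Definition 4.1** *A sequence $h_1x_1,\ldots,h_kx_k$ of edges of $E\setminus A$ is a* walk *if $h_{i+1}\preceq x_i$ for all $i<k$. Its* start *is $h_1$. The walk is* proper *if $x_j\not\preceq x_i$ whenever $i<j$. A non-empty proper walk is a* ray *if all its heads are below $x_k$ and its start is not. The node $x_k$ is the* top *of the ray.*

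**Lemma 4.1**

*(i) Let $Z$ be a ray. Adding $Z$ to $A$ and deleting the edges of $A$ that enter the heads of $Z$ gives an arborescence of cost $\gamma(Z)$.*

*(ii) A proper walk whose start is below none of its heads is a concatenation of rays.*

**Proof:** (i) The heads are distinct, so it suffices to show that every node remains reachable from $r$. This holds for the nodes outside $A_{x_k}$, including $h_1$.

Let $R_i=A_{x_1}\cup\cdots\cup A_{x_i}$, and suppose that $R_{i-1}$ is reachable. Then so are $h_i$ and $x_i$. The path of $A$ from $x_i$ to a node of $A_{x_i}\setminus R_{i-1}$ contains no earlier head, by the definition of $R_{i-1}$. It contains no later head, by properness. So this path survives, and $R_i$ is reachable.

(ii) Take the longest suffix whose heads are all below $x_k$, and let $h_ix_i$ be its first edge. If $i=1$, the suffix is a ray. Otherwise $x_{i-1}$ and $x_k$ are incomparable, so $h_i\not\preceq x_k$, and again the suffix is a ray. Apply induction to the remaining prefix. □

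**Lemma 4.2** *Let $F\subseteq E\setminus A$. If every ray in $F$ has non-negative cost, then so does every arborescence in $A\cup F$.*

**Proof:** We use induction on $|V|$, for all costs $\gamma$ that vanish on $A$. Assume that $F$ has a negative edge, as otherwise there is nothing to prove. Let $u$ be a deepest node entered by such an edge, and let $e=hu$ be a cheapest edge of $F$ entering $u$. Since $e$ alone is not a ray, $h\preceq u$. So $e$ closes a cycle $K$ with the path of $A$ from $u$ to $h$.

Each edge of $K$ is a cheapest edge of $A\cup F$ entering its head. By the contraction lemma of Chu–Liu and Edmonds (see [19]), some cheapest arborescence in $A\cup F$ contains all but one of the edges of $K$. These edges cost 0 in total if the arborescence enters $K$ at $u$, and $\gamma(e)$ otherwise.

Contract $K$, delete loops, and add $\gamma(e)$ to the cost of each edge that entered $K$ at a node other than $u$. The cheapest arborescence above keeps its cost, and $A$ becomes an arborescence with edges of cost zero.

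Every ray of the contracted instance lifts to a ray in $F$ of the same cost. If one of its edges enters $K$ at a node $x\ne u$, we insert $e$ immediately after that edge, which is allowed since $h\preceq x$ and $u\not\preceq x$. Otherwise we change nothing. The induction hypothesis now applies. □

It therefore suffices to find a negative ray of load $O(\log^2n)$ whenever a light negative ray exists. Let $L=O(\log n)$ be a parameter, fixed in Section 4.3, and put
$$s(u)=(L+1)(1+\log|A_u|).$$

We process the nodes $u\neq r$ from the leaves upwards. For every edge $g\in E\setminus A$ entering $A_u$, we compute a table entry $Z(g,u)$ with the following properties.

**The Table Invariant:**

- The entry is either empty, or a ray with first edge $g$, top $u$, non-negative cost, and load at most $s(u)$.
- If $Z^*$ is a light ray with first edge $g$ and top $u$, then the entry is non-empty and costs at most $\gamma(Z^*)$.

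The computation may instead encounter a negative ray of load at most $s(u)$. In that case we stop and apply Lemma 4.1(i). If the table is completed, then no light ray is negative. Lemma 4.2 with $F=Y\setminus A$ then gives $\gamma(Y)\ge0$ for every light arborescence $Y$, so the procedure may fail.

### 4.2 Combining rays

Fix $u$, and assume that its proper descendants have been processed. The *spine* $Q$ is the path that goes from $u$ to a leaf, always moving to a child with the most descendants. Every $x\in A_u\setminus Q$ has $|A_x|\le|A_u|/2$. No spine node is below such an $x$, so $x$ is below every spine node with which it is comparable.

A *side block* is a ray in the table whose top lies in $A_u\setminus Q$. Its load is at most $s(u)-L-1$. A *spine block* is a single edge of $E\setminus A$ whose head lies on $Q$; we call this head a *spine head*.

**Definition 4.2** *Consider a walk given as a concatenation of blocks. An occurrence of an edge is* leading *if it immediately follows a spine block. The walk is* admissible *if:*

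*(a) its start is below none of its spine heads;*

*(b) no head that comes after a spine head $p$ is below $p$;*

*(c) its leading edges together have load at most $L$.*

*It is* closed *if it ends with a spine block and all its heads are below the last one.*

Many side blocks may use the same node, so an admissible walk can have a large load. The next lemma removes this overlap.

**Lemma 4.3** *The edge occurrences of an admissible walk $W$ can be partitioned in polynomial time into rays of load at most $s(u)$. If $W$ is closed, then one of these rays has the same first edge and the same last head as $W$.*

**Proof:** We use induction on the number of blocks. Properties (b) and (c) pass to any run of consecutive blocks.

If $W$ ends with a side block, we make this block one of the rays and continue with the rest. So assume that $W$ ends with a spine head $q$.

Consider the suffix that begins at the last block whose start is not below $q$. Such a block exists by (a). Let $t$ be the last head of a non-final block of this suffix. The start of the next block is below both $t$ and $q$, so these two nodes are comparable. If $t\notin Q$, this gives $t\preceq q$. If $t\in Q$, then $t\preceq q$ by (b). Thus the suffix is closed and admissible. If it is not all of $W$, we apply induction to it and to the remaining prefix.

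It remains to treat a closed $W$. Scan $W$ from its first edge. At each step, *keep* the current edge and the rest of its block, and then proceed as follows.

- After the final block, stop.
- After any other spine block, move to the next edge.
- After a side block with top $t$, *jump* to the last non-leading edge of $W$ whose tail is below $t$.

A jump goes forward, since the edge immediately after the side block is a candidate. The kept edges form a walk $Z$.

*$Z$ is a ray.* Since $W$ is closed and satisfies (a), only properness needs a proof. It holds inside each block, and (b) handles the heads that follow a spine head. Now suppose that a kept edge after a scanned side block with top $t$ has its head below $t$. This head is not on $Q$. So the next edge of $W$ exists, is non-leading, and has its tail below $t$. This contradicts the choice of the jump.

*$Z$ has load at most $s(u)$.* The start of $Z$ is the tail of only one edge of $Z$. Consider any other node $h$. The edges that are leading in $W$ contribute at most $L$ to $\ell_h(Z)$.

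Every other edge of $Z$ with tail $h$ is immediately preceded in $Z$ by an edge of a side block whose top has $h$ below it. Take the first scanned side block with this property. By the choice of its jump, all the edges in question lie in this block, except possibly for the edge to which it jumps. So they contribute at most $(s(u)-L-1)+1$.

*The skipped edges can be partitioned.* A jump from a side block with top $t$ to an edge $e$ skips a run $W'$ of whole blocks, followed by a prefix of a side block. Either part may be empty. The prefix splits into rays by Lemma 4.1(ii).

We claim that $W'$ satisfies (a). Otherwise its start is below both $t$ and some spine head $p$ of $W'$, and hence $t\preceq p$. Since $e$ is non-leading, the preceding edge in $W$ has a head $x\notin Q$. The tail of $e$ is below both $x$ and $p$, so $x\preceq p$. But $x$ comes after $p$, contradicting (b). So induction applies to $W'$.

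The recursive calls receive disjoint shorter parts of $W$, so the running time is polynomial. □

### 4.3 Computing the table

We choose the leading edges by solving the following problem.

> **Interval Chain**
>
> *Instance:* Points $0,\ldots,\nu$, where $\nu\ge1$; *resources* $h$, each placed at a point $\mathrm{pos}(h)$; and *items* $I$. An item has endpoints $0\le a(I)<z(I)\le\nu$, an integer cost $\gamma(I)$ of arbitrary sign, and loads $\ell_h(I)\in[0,1]$. We require that $\ell_h(I)=0$ unless $a(I)\le\mathrm{pos}(h)\le z(I)$.
>
> A *chain* is a sequence $I_1,\ldots,I_k$ with $z(I_k)=\nu$ and
> $$a(I_j)\le z(I_{j-1})<z(I_j)\quad\text{for all }j, \tag{2}$$
> where $z(I_0)=0$. Its cost is $\sum_j\gamma(I_j)$ and its load is $\max_h\sum_j\ell_h(I_j)$.
>
> *Objective:* Find a cheapest chain of load at most 2.

**Theorem 4.4** *Let $\mu$ bound $\nu$, the number of items, and the number of resources. A deterministic polynomial time algorithm either correctly reports that no chain has load at most 2, or returns a chain of load at most $64\log(3\mu^3)$ that costs no more than any chain of load at most 2.*

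We prove this in Section 5. Our instances will allow $\mu=n^3$, so we set $L=\lceil64\log(3n^9)\rceil$.

Number the spine nodes $v_1,\ldots,v_m=u$ from the leaf upwards. The *level* of $x\in A_u$ is the least $i$ with $x\preceq v_i$. All nodes below the top of a side block have the same level, which we call the level of the block.

For $0\le p<q\le m$ and an edge $e$, a *$(p,e,q)$-ear* is a walk with first edge $e$ that consists of zero or more side blocks of level greater than $p$, followed by a spine block with head $v_q$. Side blocks have non-negative costs, so a cheapest such ear, if there is one, is found by a shortest path computation over blocks. Fix a cheapest ear for every triple that has one.

To compute $Z(g,u)$, we perform the following steps for each $p_0$ for which a $(0,g,p_0)$-ear exists.

**Step 1.** Form an Interval Chain instance on the points $p_0,\ldots,m$, with $p_0$ in the role of 0. The resources are the nodes $h\in A_u$, with $\mathrm{pos}(h)=\max\{\mathrm{level}(h),p_0\}$.

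Each fixed $(p,e,q)$-ear with $p\ge p_0$ and start $h_0\preceq v_p$ gives an item of the same cost, with endpoints $\mathrm{pos}(h_0)$ and $q$. If $h$ has level less than $q$, the load of this item on $h$ is the largest load of an edge that has tail $h$ and is first in a block of the ear. The load is zero if there is no such edge, or if $h$ has level at least $q$. Every block after the first starts at a level greater than $p$, so the requirement on the loads holds.

Apply Theorem 4.4, and discard $p_0$ if no chain is returned. If $p_0=m$, use the empty chain.

**Step 2.** Trim the ears of the chain as follows. Suppose that an ear follows the point $p'$ in the chain. By (2), its start has level at most $p'$. Delete all the blocks before the last block whose start has level at most $p'$.

Only side blocks are deleted, so the cost does not increase. The remaining side blocks have level greater than $p'$, since each has the same level as the start of the block after it. The tail of the new first edge has level at most $p'$, so the load of this edge is at most the load of the item on its tail.

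**Step 3.** Concatenate the fixed $(0,g,p_0)$-ear with the trimmed ears. By Step 2 and Theorem 4.4, this is a closed admissible walk with first edge $g$ and last head $u$. Partition it by Lemma 4.3, and stop if one of the rays is negative. Otherwise the ray with first edge $g$ and top $u$ costs no more than the whole walk. Record it as a candidate.

The entry $Z(g,u)$ is the cheapest candidate, and it is empty if there is none.

**Lemma 4.5** *The entry $Z(g,u)$ satisfies the Table Invariant.*

**Proof:** The first property holds by construction. For the second, let $Z^*$ be a light ray with first edge $g$ and top $u$. By properness, its heads on $Q$ appear in the order $v_{p_0},\ldots,v_{p_k}$ with $p_0<\cdots<p_k=m$. Cut $Z^*$ after each of them. Let $e_i$ be the first edge of the segment ending at $v_{p_i}$, so $e_0=g$, and put $p_{-1}=0$.

Remove the last edge of the $i$-th segment. The remaining heads are off $Q$ and, by properness, have level greater than $p_{i-1}$. The start of the segment lies outside $A_u$ if $i=0$, and has level at most $p_{i-1}$ otherwise. So it is below none of these heads.

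By Lemma 4.1(ii), what remains of the segment is a concatenation of light rays with tops off $Q$. Replace each of them by the table entry with the same first edge and top. This shows that a $(p_{i-1},e_i,p_i)$-ear exists and costs no more than the segment.

The items of the fixed ears for $i=1,\ldots,k$ form a chain in the instance for $p_0$. Consider its load on a node $h$. The edges $e_i$ contribute at most $\ell_h(Z^*)\le1$. Other edges can contribute to the $i$-th item only if $p_{i-1}<\mathrm{level}(h)<p_i$, which holds for at most one $i$. So this chain has load at most 2.

By Theorem 4.4, the candidate for $p_0$ exists and costs at most $\gamma(Z^*)$. □

There are polynomially many entries, and each takes polynomial time. Since $s(u)=O(\log^2n)$, Theorem 2.2 follows.

## 5 Interval chains (Proof of Theorem 4.4)

We first compute polynomially many chains that are good on average. Then we redistribute their items so that every one of the chains has small load. The redistribution does not change the total cost.

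### 5.1 Chains that are good on average

Build an acyclic graph on the points $0,\ldots,\nu$. For each item $I$ and each point $p$ with $a(I)\le p<z(I)$, it has an arc $(p,I)$ from $p$ to $z(I)$ of cost $\gamma(I)$. Chains correspond to paths from 0 to $\nu$. For a flow $y$ from 0 to $\nu$, define
$$\Lambda_y(h,t)=\sum_{(p,I):\,z(I)\le t}\ell_h(I)\,y_{p,I},\qquad \mathrm{vis}_y(i,t)=\sum_{(p,I):\,p<i\le z(I)\le t}y_{p,I}\quad(i\ge1),$$
and let $\mathrm{vis}_y(0,t)$ be the value of the flow. In any path decomposition of $y$, $\mathrm{vis}_y(i,t)$ is the total weight of the paths that visit $[i,t]$.

The unit flow of a chain of load at most 2 satisfies
$$\Lambda_y(h,t)\le2\,\mathrm{vis}_y(\mathrm{pos}(h),t)\qquad\text{for all }h,t. \tag{3}$$
Indeed, if the left side is positive, then the chain has an item $I$ with $\mathrm{pos}(h)\le z(I)\le t$, so the right side equals 2.

**Lemma 5.1** *In polynomial time we can either conclude that no chain has load at most 2, or find an integer $\tau$, no larger than the cost of any such chain, and an integral flow $y$ of value $N$, where $1\le N\le\mu^2$, with cost at most $N\tau$ and*
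$$\Lambda_y(h,t)\le8\,\mathrm{vis}_y(\mathrm{pos}(h),t)\qquad\text{for all }h,t. \tag{4}$$

**Proof:** Given $\tau$, a *witness* for an arc is a unit flow in the current graph that satisfies (3), costs at most $\tau$, and has value 1 on this arc. Its existence is tested by linear programming. Repeatedly delete arcs that have no witness.

The arcs of a chain of load at most 2 and cost at most $\tau$ are never deleted. So if nothing survives for $\tau=\sum_I|\gamma(I)|$, then no chain has load at most 2. Otherwise binary search finds a $\tau$ such that some arc survives for $\tau$ and none survives for $\tau-1$. This $\tau$ is as required.

Let $N$ be the number of surviving arcs, and let $y'$ be the sum of one witness for each of them in the final graph. This flow has value $N$, costs at most $N\tau$, and satisfies (3). Each of its coordinates is zero or at least 1.

By the integrality of flow polytopes, we can find an integral flow $y$ of value $N$ and no larger cost with $\lfloor y'\rfloor\le y\le\lceil y'\rceil$. Then $y'/2\le y\le2y'$. Both sides of (3) have non-negative coefficients, so (4) follows. □

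Decompose $y$ into $N$ *old chains*. From now on we omit the subscript $y$.

### 5.2 Redistributing the items

We build $N$ *new chains* from right to left, in rounds $t=\nu,\ldots,1$. Round $t$ hands out those items of the old chains that have $z(I)=t$, with multiplicities. We describe a random process and derandomize it afterwards.

The new chains occupy slots $1,\ldots,N$ with integer labels $d_1\ge\cdots\ge d_N$. Informally, the chain in slot $i$ still has to visit a point that is at least $d_i$. Initially all the chains are empty and all the labels equal $\nu$.

**The Slot Invariant** (before round $t$, and at the end with $t=0$)**:**

- (S1) $i\le\mathrm{vis}(d_i,t)$ for all $i$. Equivalently, for every $d$, at most $\mathrm{vis}(d,t)$ labels are $\ge d$.
- (S2) If the chain in slot $i$ is non-empty, then its first item $I$ has $a(I)\le d_i$ and $z(I)>t$.

The invariant holds initially. Note that (S1) implies $d_i\le t$.

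Let $k$ be the number of old chains that visit $t$. If $k=0$, round $t$ does nothing. Otherwise it proceeds as follows.

> **Round $t$**
>
> 1. Put $n_i=\mathrm{vis}(d_i,t)$, so $n_1\le\cdots\le n_N$. Set $i_0=1$ and $k_0=k$. For $j=0,1,\ldots$, as long as some $i\le k_j$ has $n_i>2k_j$, let $i_{j+1}$ be the least such $i$ and set $k_{j+1}=n_{i_{j+1}}$. Let $J$ be the last index defined.
> 2. For $j=J,\ldots,1$: raise the labels of the slots $i_j,\ldots,k_j$ to $d_{i_j}$, and then *shuffle* these slots, that is, permute their chains uniformly at random.
> 3. Shuffle the slots $1,\ldots,k$. Assign the $k$ items of this round to these slots in a fixed order. Prepend each item $I$ to the chain in its slot, and change the label of that slot to $a(I)$.
> 4. Sort the slots, together with their chains, by label. Break ties by slot number.

All shuffles are independent. The labels and the shuffled ranges do not depend on the random choices.

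**Lemma 5.2** *The Slot Invariant is maintained, and the process ends with $N$ chains.*

**Proof:** The case $k=0$ is immediate, so let $k\ge1$. For $1\le j<J$ we have $i_{j+1}>i_j$, because $n_{i_j}=k_j$. So in Step 2 the label $d_{i_j}$ still has its original value when it is used. Raising the labels keeps them sorted. It preserves (S1), since $k_j=\mathrm{vis}(d_{i_j},t)$. It preserves (S2), and so does shuffling slots that have equal labels.

In Step 3, the first item $I'$ of any non-empty chain has $a(I')\le t<z(I')$. So prepending an item that ends at $t$ respects (2), and (S2) holds for $t-1$.

To check (S1), fix $d\le t$, and let $k'$ be the number of items of this round with $a(I)\ge d$. The $k$ largest labels are replaced, and $\mathrm{vis}(d,t)\ge k$. So afterwards at most $\mathrm{vis}(d,t)-k+k'$ labels are $\ge d$.

On the other hand, $\mathrm{vis}(d,t)-k$ old chains visit $[d,t-1]$ but not $t$. By (2), the $k'$ old chains that contain the items just counted also visit $[d,t-1]$. This proves (S1) for $t-1$.

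Every new chain receives an item in round $\nu$. At the end, (S1) forces all the labels to be 0. So by (S2), every new chain begins with an item that has $a(I)=0$. □

**Lemma 5.3** *Suppose that a new chain has just received an item $I$ with $\ell_h(I)>0$. Conditioned on the entire history, the expected total load on $h$ of the items that it receives later is at most 32.*

**Proof:** Until the chain next takes part in a shuffle, it moves deterministically, receives nothing, and keeps the label $a(I)$. If there is no such shuffle, we are done. Otherwise let this shuffle occur in round $t$, and let $i$ be the slot of the chain at the start of that round. Then $i\le k_J$ and $n_i=\mathrm{vis}(a(I),t)$.

Let $j$ be the largest index with $i_j\le i$. If $j<J$, then $i<i_{j+1}\le k_j$. So in all cases $i_j\le i\le k_j$, and the shuffle in question is that of the slots $i_j,\ldots,k_j$.

By the choice of $i_{j+1}$, or of $J$, we have $n_i\le2k_j$. The shuffle involves at least $k_j/2$ slots. This is clear for $j=0$, and for $j\ge1$ it follows from $i_j\le k_{j-1}<k_j/2$. So it involves at least $n_i/4$ slots.

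By (4) and $a(I)\le\mathrm{pos}(h)$, the items that have not yet been handed out have total load on $h$ equal to
$$\Lambda(h,t)\le8\,\mathrm{vis}(\mathrm{pos}(h),t)\le8n_i .$$
All the chains in the shuffle have the same expected future load. Hence this load is at most $8n_i/(n_i/4)=32$. □

For a sequence $C$ of items, define
$$P_h(C)=\prod_{I\in C}\bigl(1+\ell_h(I)/64\bigr)\ \ge\ 2^{\sum_{I\in C}\ell_h(I)/64}.$$

**Lemma 5.4** *Every new chain $C$ satisfies $\mathbb{E}[P_h(C)]\le3$ for every resource $h$.*

**Proof:** We first show, by induction backwards in time, that in the situation of Lemma 5.3 the product over the future items has conditional expectation at most 2. If these items have loads $\lambda_1,\lambda_2,\ldots$ on $h$, in the order received, then
$$\prod_i\Bigl(1+\frac{\lambda_i}{64}\Bigr)=1+\sum_i\frac{\lambda_i}{64}\prod_{j>i}\Bigl(1+\frac{\lambda_j}{64}\Bigr).$$
Only the terms with $\lambda_i>0$ matter. By the induction hypothesis and Lemma 5.3, the expectation is at most $1+2\cdot32/64=2$.

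Conditioning on the first item of positive load that $C$ receives, if there is one, gives $\mathbb{E}[P_h(C)]\le2(1+1/64)\le3$. □

Thus $\sum_C\sum_hP_h(C)$ has expectation at most $3\mu^3$. We fix the shuffles one at a time by the method of conditional expectations. For every moment, slot, and resource, the expected future product is independent of the history. These values are computed backwards, by averaging at shuffles and multiplying at items. At each shuffle, minimizing the conditional expectation of the sum is then an assignment problem between chains and slots.

We obtain in polynomial time an outcome in which the sum is at most $3\mu^3$. So every new chain has load at most $64\log(3\mu^3)$. The new chains together contain exactly the items of the old chains, so the cheapest one costs at most $\tau$.

This proves Theorem 4.4, and with it Theorems 2.2 and 1.1.

## 6 Arbitrary intersecting supermodular $f$ (Proof of Theorem 2.3)

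We use the following standard facts; see [19].

- For two bases $I,I'$ of a matroid, there is a bijection $\sigma:I'\setminus I\to I\setminus I'$ such that $I-\sigma(y)+y$ is a base for every $y\in I'\setminus I$.
- The intersection of two matroid base polytopes is the convex hull of the common bases.
- Weighted matroid intersection and submodular function minimization take polynomial time.

### 6.1 Reduction to closed walks

We express $f$-connectivity by two matroids. Doubling the edges for this purpose follows the classical reductions of such covering problems to submodular flows; see [19].

Take two copies $e',e''$ of each edge $e$. For $F\subseteq E$ and $\emptyset\ne S\subseteq V$, let
$$I(F)=\{e':e\notin F\}\cup\{e'':e\in F\},$$
$$X(S)=\{e':\text{the head of $e$ is in }S\}\cup\{e'':\text{both ends of $e$ are in }S\}.$$
Let $g(S)$ be the number of edges with head in $S$, minus $f(S)$. By feasibility, $g\ge0$. Call a set $I$ of copies *independent* if $|I\cap X(S)|\le g(S)$ for all non-empty $S$. Since
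$$g(S)-|I(F)\cap X(S)|=|\delta^{in}_F(S)|-f(S),$$
the set $I(F)$ is independent exactly when $F$ is $f$-connected.

**Lemma 6.1** *The independent sets form a matroid, and independence can be tested in polynomial time.*

**Proof:** The function $S\mapsto g(S)-|I\cap X(S)|$ is submodular on intersecting pairs. We test independence by minimizing it over the sets that contain $v$, for each $v\in V$.

Let $I$ be a maximal independent subset of a set $U$ of copies. Call $S$ *tight* if the function vanishes at $S$. The union of two intersecting tight sets is tight. So the maximal tight sets $S_i$ are disjoint, and so are the sets $X(S_i)$. By the maximality of $I$, the sets $X(S_i)$ cover $U\setminus I$. Hence every independent subset of $U$ has size at most $\sum_ig(S_i)+|U\setminus\bigcup_iX(S_i)|=|I|$. □

Truncate this matroid to rank $|E|$. The solutions then correspond to its common bases with the partition matroid of the pairs $\{e',e''\}$.

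Given $A$ and $\pi$, let $e^-$ be the copy of $e$ in $I(A)$, and let $e^+$ be the other copy. The *exchange graph* has node set $E$. It has an arc from $e_1$ to $e_2$, possibly a loop, if $I(A)-e_2^-+e_1^+$ is a base. A node $e\notin A$ has length $\pi_e$ and puts load $\ell_e$ on its tail in $G$. A node $e\in A$ has length $-\pi_e$ and no load.

In this section a walk means an ordinary walk in the exchange graph. Its length and loads are summed over all its node occurrences except the first.

**Lemma 6.2** *If a light solution $Y$ has $\pi(Y)<\pi(A)$, then the exchange graph has a light cycle of negative length. Conversely, given a closed walk of negative length and load at most $s$, we can find in polynomial time a solution $A'$ with $\pi(A')<\pi(A)$ and $\ell(A'\setminus A)\le s$.*

**Proof:** The bijection for the bases $I(A)$ and $I(Y)$ partitions $A\triangle Y$ into light cycles of total length $\pi(Y)-\pi(A)$. One of them is negative.

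Conversely, let a closed walk have nodes $e_1,\ldots,e_k$. Writing $\chi$ for incidence vectors, the point
$$\chi(I(A))+\frac1k\sum_i\bigl(\chi(e_i^+)-\chi(e_i^-)\bigr)$$
is the average of the $k$ bases given by the arcs of the walk. Its coordinates on each pair sum to 1, so it lies in both base polytopes. It is therefore a convex combination of solutions that agree with $A$ outside the walk. If the walk is negative, one of these solutions has a smaller $\pi$-value than $A$. We find such a solution by weighted matroid intersection. □

### 6.2 Finding a closed walk

Let $D=\lceil\log n\rceil$ and $\kappa=1/(10D)$. For a walk $W$, let $P_v(W)$ be the product of $1+\kappa\lambda$ over the individual loads $\lambda$ that $W$ puts on $v$. For prices $p\in\mathbb{Q}_{\ge0}^V$, put
$$\mathrm{pen}_p(W)=\sum_vp_v\bigl(P_v(W)-1\bigr),\qquad \mathrm{lin}_p(W)=\kappa\sum_vp_v\ell_v(W).$$

The following procedure looks for a walk with $k$ arcs from $x$ to $z$.

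> **Find$(x,z,k,p,\theta)$**
>
> If $k=1$, return the arc from $x$ to $z$ if it exists and has $\mathrm{pen}_p\le\theta$; otherwise return nothing.
>
> If $k>1$, then for every node $y$ and every $i\in\{1,\ldots,D\}$:
>
> 1. $W_1\leftarrow$ Find$(x,y,\lceil k/2\rceil,p,i\theta/D)$.
> 2. If $W_1$ exists, set $p'_v=p_vP_v(W_1)$ for all $v$, and $W_2\leftarrow$ Find$(y,z,\lfloor k/2\rfloor,p',(D-i+2)\theta/D)$.
>
> Return a shortest of the concatenations $W_1W_2$ obtained, if there is one.

**Lemma 6.3** *Let $k\le2^d$ with $d\le D$. Any walk returned has $\mathrm{pen}_p\le(1+2/D)^d\theta\le10\theta$. If $W^*$ is a light walk with $k$ arcs from $x$ to $z$ and $\mathrm{lin}_p(W^*)\le\theta$, then a walk no longer than $W^*$ is returned.*

**Proof:** We use induction on $d$. For one arc, $\mathrm{pen}_p=\mathrm{lin}_p$ and both claims hold. For longer walks, the first claim follows from the identity $\mathrm{pen}_p(W_1W_2)=\mathrm{pen}_p(W_1)+\mathrm{pen}_{p'}(W_2)$.

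For the second claim, split $W^*$ after $\lceil k/2\rceil$ arcs, at a node $y$, into $W_1^*W_2^*$. Choose $i$ with $(i-1)\theta/D\le\mathrm{lin}_p(W_1^*)\le i\theta/D$. The first call returns a walk $W_1$ no longer than $W_1^*$, with $\mathrm{pen}_p(W_1)\le10\theta$. Since $W_2^*$ is light,
$$\mathrm{lin}_{p'}(W_2^*)\le\mathrm{lin}_p(W_2^*)+\kappa\,\mathrm{pen}_p(W_1)\le(D-i+2)\theta/D .$$
So the second call returns a walk no longer than $W_2^*$. □

Call Find$(x,x,k,\mathbf 1,n)$ for all nodes $x$ and all $k\le|E|$. Each call generates $n^{O(\log n)}$ recursive calls. If there is a light negative cycle, then some call returns a negative closed walk $W$.

This walk satisfies $2^{\kappa\ell_v(W)}\le P_v(W)\le1+10n$ for all $v$, so its load is $O(\log^2n)$. By Lemma 6.2, this proves Theorem 2.3, and hence Theorem 1.2.

## 7 Hardness at optimal cost (Proof of Theorem 1.3)

We reduce from a packing problem whose constraints are cliques, an idea used by Chekuri and Khanna [5].

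**Lemma 7.1** *Let $H$ be an undirected graph on the nodes $1,\ldots,N$, let $\beta\ge1$ be an integer, and let $\mathcal K$ be the family of cliques of $H$ of size $\beta+1$. Given $\mathcal K$, we can construct in time polynomial in $N+|\mathcal K|$ a feasible arborescence instance with unit weights and $b\equiv1$, and an integer $T$, such that:*

*(i) an independent set of size $a$ in $H$ gives a feasible arborescence of cost $T-a$;*

*(ii) an arborescence of cost at most $T-a$ with degrees at most $\beta$ on $B$ gives a set of at least $a$ nodes of $H$ that contains no member of $\mathcal K$.*

**Proof:** Let $d_i$ be the number of members of $\mathcal K$ that contain $i$. Take nodes $r=z_0,z_1,\ldots,z_N$, and join $z_{i-1}$ to $z_i$ in two ways:

- by a *shortcut* edge of cost $2d_i$;
- by a *long path* with one internal node $u_{i,K}$ for each $K\in\mathcal K$ that contains $i$. The edges entering the internal nodes cost 2, and the last edge costs 1.

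For each $K\in\mathcal K$, add a node $h_K$, an edge $z_Nh_K$, and the edges $h_Ku_{i,K}$ for $i\in K$. All these edges cost zero. Let $B=\{h_K:K\in\mathcal K\}$ and $T=\sum_i(2d_i+1)$.

For (i), use all the edges $z_Nh_K$. For each $i$ in the independent set, use its shortcut and the edges $h_Ku_{i,K}$. For every other $i$, use its long path. An independent set meets each clique at most once, so the degree bounds hold. In particular, the empty set shows that the instance is feasible.

For (ii), note that the path of the arborescence from $r$ to $z_N$ avoids $B$. So for each $i$ it uses either the shortcut or the whole long path. The edges of the arborescence that enter $z_i$ and the nodes $u_{i,K}$ therefore cost at least $2d_i$. Equality implies that every $u_{i,K}$ is entered from $h_K$. Since the total cost is at most $T-a$, equality holds for at least $a$ indices. If these indices included a clique $K\in\mathcal K$, then $h_K$ would have degree $\beta+1$. □

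We use the following form of the PCP and parallel repetition theorems [1, 8, 18]. For every integer $t\ge1$, a 3SAT formula of size $n_0$ can be transformed in time $n_0^{O(t)}$ into a system of constraints, each on two variables, with these properties:

- Each variable has $2^{O(t)}$ labels and occurs in $2^{O(t)}$ constraints.
- If the formula is satisfiable, then some labeling satisfies all the constraints.
- Otherwise, every labeling satisfies at most a $2^{-\Omega(t)}$ fraction of them.

Given an integer $\beta\ge2$, choose $t=O(\log\beta)$ so that this fraction is less than $1/\beta^2$. Let $a$ be the number of constraints.

Let $H$ be the conflict graph of the system, as in [9]. Its nodes are the pairs consisting of a constraint and a satisfying labeling of its two variables. Two nodes are adjacent if they give different labels to a common variable. The maximum degree of $H$ is $2^{O(t)}$. So $\mathcal K$ can be listed, and the instance of Lemma 7.1 can be built, in time $(n_02^\beta)^{O(\log\beta)}$.

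If the formula is satisfiable, then $H$ has an independent set of size $a$, and so $\mathsf{opt}\le T-a$.

Conversely, suppose that a set $X$ of at least $a$ nodes contains no clique of size $\beta+1$. Then $X$ uses at most $\beta$ labels for each variable. Choose one of them uniformly and independently for each variable that has one, and label the other variables arbitrarily. Every node of $X$ agrees with this labeling with probability at least $1/\beta^2$. The agreeing nodes belong to distinct satisfied constraints. Hence some labeling satisfies at least $a/\beta^2$ constraints, and the formula is satisfiable.

So a $(1,\beta\cdot b(v))$-approximation algorithm returns a solution of cost at most $T-a$ if and only if the formula is satisfiable. For constant $\beta$ the reduction takes polynomial time. For $\beta=\lceil\log n_0\rceil$ it takes time $n_0^{O(\log\log n_0)}$. In that case $\log n=O(\beta\log\beta)$, so $\beta=\Omega(\log n/\log\log n)$. This proves Theorem 1.3.
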